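# Transfer Learning for Precision Matrices from Arbitrarily Distant Sources: A Sharp Majority Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for transfer learning of a precision matrix usually require sources that are close to the target or share most of its entries. We show that sources at any distance suffice if they depart from the target in different directions. Let $\theta$ bound the spectral norm of the average projection onto the ranges of the $K$ whitened source-target differences. Suppose that $\theta<1/2$ and that each source precision matrix is known to relative accuracy $\varepsilon$. Then a new iterative estimator, the resolvent median, recovers the target to relative spectral accuracy $\sinh(\varepsilon)/(1-2\theta)$, plus a geometrically decaying iteration error. It needs no target data and no bound on the differences or the condition numbers.

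For $p$-variate Gaussian data, fix $K\ge2$ and $\theta$, and take $n\ge Cp$ observations per source, $n_0\le n$ target observations, and differences of rank at most $r$. We prove that the minimax error, capped at one, has order $\sqrt{p/n}$ for $\theta<1/2$, order $\sqrt{p/n}+\sqrt{r/n_0}$ for $1/2\le\theta<1$, and order $\sqrt{p/n_0}$ for $\theta=1$. For growing $K\le p$, unrestricted ranks and $\theta$ below a constant less than $1/2$, it is $\sqrt{p/(Kn)}+\theta\sqrt{p/n}$, up to a factor $(\log p)^{3/2}$ in the second term. We also give upper bounds for sparse, well-conditioned sources with $p\gg n$.

**Keywords:** Low-rank perturbation, Matrix median, Minimax rate, Phase transition

**Mathematics Subject Classification (2020):** 62H12, 62C20, 62F35

## 1 Introduction

Discriminant rules, graphical models and mean-variance portfolios are all computed from a precision matrix. Estimating it in spectral norm takes on the order of $p$ observations in general, and about $s^2\log p$ when its columns are $s$-sparse. A target study often has far fewer, which is the reason for turning to related source studies.

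The theory of such borrowing rests on similarity. Li et al. (2023) assume sparse divergence matrices, Zhao et al. (2024) assume that few entries change, and Yang et al. (2026) let the informative sources vary by entry. All three rely on a target sample to correct the sources. The starting point of this paper is the Trans-Nodewise manuscript (Anonymous), cited below as TN. It assumes that the sparse contrasts $\Delta^{(k)}=\Omega^{(k)}-\Omega^{(0)}$ between sources and target have matrix $L_1$ norm at most $h$. Its error bound grows with $h$. With bounded eigenvalues, its curvature assumption also makes the target sample a fixed fraction of all the data.

The experiments in TN lie outside this theory. The contrasts there are random rank-one matrices with $h$ as large as 20, and the target sample is small. Transfer succeeds anyway, and most of the gain from adding sources comes with the second and third. This raises the question studied here: when do distant sources determine the target, and how much target data remains necessary?

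The answer depends on directions. Let $P_k$ be the projection onto the range of $\Delta^{(k)}$, in coordinates where the target covariance is the identity. Define the *overlap*

$$\theta_0=\Big\|\frac1K\sum_{k=1}^KP_k\Big\|_2 . \tag{1}$$

The condition $\theta_0<1/2$ says that every direction is disturbed by a minority of the sources, with oblique directions counted fractionally. It allows every entry of every source to be wrong by an arbitrarily large amount.

We establish the following results.

1. If $\theta_0<1/2$, a fixed-point iteration turns source estimates of relative accuracy $\varepsilon$ into a target estimate of limiting accuracy $\sinh(\varepsilon)/(1-2\theta_0)$ (Theorem 1). The bound is deterministic and dimension-free.
2. For Gaussian data, fixed $K\ge2$, and sources with $n\ge\max(Cp,n_0)$ observations each, the minimax error has three regimes (Theorem 3). With contrasts of rank at most $r$, the target sample needed for small constant error has size zero below overlap $1/2$, order $r$ at a fixed overlap in $[1/2,1)$, and order $p$ at overlap $1$.
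3. With up to $p$ such sources and overlap below a constant less than $1/2$, the same estimator, rescaled, is minimax up to a logarithmic factor (Theorem 4). It attains the fully pooled rate when $\theta_0=O(K^{-1/2})$.

We know of no earlier guarantee for recovering an unrestricted precision matrix from sources that are all arbitrarily far from it in every entry. The closest ideas are these.

- Majority rules have been applied to whole estimates (Minsker, 2015) and coordinate by coordinate (Xu and Bastani, 2021; Huang et al., 2023). Neither kind covers three dense rank-one contrasts.
- An average of projections measures misalignment in personalized PCA (Shi and Al Kontar, 2024), where the shared part has low rank and is orthogonal to the individual parts. Zanetti et al. (2013) study noiseless medians in rank distance.
- Our iteration is a damped matrix version of the iteration of Okamura and Otobe (2022) for the Cauchy likelihood. Each step resembles the resolvent average of Bauschke et al. (2010), with a complex matrix shift. Its attraction to a majority parallels subspace recovery by Tyler-type estimators (Hardt and Moitra, 2013; Zhang, 2016).

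Section 2 presents the estimators and their properties. Section 3 works through examples, and Section 4 discusses limitations. All proofs are in the Appendix.

**Notation:** Superscript $(0)$ marks the target, and $\operatorname{av}$ denotes $K^{-1}\sum_{k=1}^K$. We write $|x|$ for the Euclidean norm, and $\|A\|_2$ and $\|A\|_F$ for the spectral and Frobenius norms. The imaginary unit is $\mathrm i$. The operations $\operatorname{Re}$, $\operatorname{Im}$ and the bar act entrywise, and $x^*=\bar x^\top$. For positive definite $A,B$, the Thompson distance $d_T(A,B)$ is the least $\varepsilon$ with $e^{-\varepsilon}B\preceq A\preceq e^{\varepsilon}B$. Positive constants $c,C$ may change between occurrences.

## 2 The Resolvent Median and its Sampling Properties

### 2.1 Statistical setting and the overlap

Populations $k=0,\dots,K$ have mean zero, covariance $\Sigma^{(k)}\succ0$ and precision matrix $\Omega^{(k)}$, in dimension $p\ge2$. We observe independent samples, of size $n_0\ge0$ from the target and size $n$ from each source, and set $N=n_0+Kn$. The loss is

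$$\mathcal L(\widehat\Omega)=\big\|(\Sigma^{(0)})^{1/2}\,\widehat\Omega\,(\Sigma^{(0)})^{1/2}-I\big\|_2 .$$

It is equivalent to $\|\widehat\Omega-\Omega^{(0)}\|_2$ when the target eigenvalues are bounded above and below.

Let $U_k$ be the range of $\Delta^{(k)}$. For $H\succ0$, let $P_k^H$ be the orthogonal projection onto $H^{1/2}U_k$, and put $\theta(H)=\|\operatorname{av}P_k^H\|_2$. Then $\theta_0=\theta(\Sigma^{(0)})$, and $\theta(H)$ is unchanged by rescaling $H$. The best choice of $H$ has a purely algebraic description.

**Lemma 1.** *With the maximum taken over nonzero subspaces $R$ of $\mathbb R^p$,*

$$\inf_{H\succ0}\theta(H)=\theta_*:=\max_R\frac{\operatorname{av}\dim(U_k\cap R)}{\dim R}.$$

This is a variant of the scaling theorem behind the Brascamp–Lieb inequalities (Bennett et al., 2008), and its proof follows theirs. If the ranges $U_k$ are linearly independent, then $\theta_*\le1/K$.

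### 2.2 Estimation procedures and theoretical properties

Our estimators start from separate estimates of the sources.

**Assumption 1.** *The inputs $A_1,\dots,A_K$ are positive definite, and $d_T(A_k,\Omega^{(k)})\le\varepsilon$ for a given $\varepsilon>0$.*

Put $\omega=(1-\mathrm i\sinh\varepsilon)/\cosh\varepsilon$ and $M_k=\omega A_k$. Starting from $Z_0=\mathrm iA_1$, iterate

$$Z_{t+1}=\Phi(Z_t),\qquad \Phi(Z)=\overline{Z+\big\{\operatorname{av}(M_k-Z)^{-1}\big\}^{-1}} . \tag{2}$$

We call $\widehat\Omega_t=\operatorname{Re}Z_t$ the *resolvent median*. Let $D=\max_kd_T(A_1,A_k)$, which is observable.

**Theorem 1.** *Under Assumption 1 the iteration is well defined. For every $H$ with $0\prec H\preceq\Sigma^{(0)}$ and $\theta(H)\le\theta<1/2$, and every $t\ge1$,*

$$\big\|H^{1/2}(\widehat\Omega_t-\Omega^{(0)})H^{1/2}\big\|_2\le\frac{\sinh\varepsilon}{1-2\theta}+2\Big(\frac{\theta}{1-\theta}\Big)^t\cosh(D+\varepsilon). \tag{3}$$

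The iteration uses neither $H$ nor $\theta$. The choice $H=\Sigma^{(0)}$ bounds $\mathcal L$. The choice $H=I/\|\Omega^{(0)}\|_2$ bounds $\|\widehat\Omega_t-\Omega^{(0)}\|_2/\|\Omega^{(0)}\|_2$ in terms of $\theta(I)$. By Lemma 1, the target is recovered exactly as $t\to\infty$ and $\varepsilon\to0$ whenever $\theta_*<1/2$. In particular, three sources with independent ranges suffice.

The factor $1/(1-2\theta)$ cannot be lowered by any method that works for all $K$ and $p$.

**Proposition 1.** *Fix $0<\theta<1/2$ and $0<\gamma<1/(1-2\theta)$. There are $K$ and $p$ for which the following holds for all small $\varepsilon$. Two configurations, both with $\theta(I)\le\theta$ and eigenvalues $1+O(\varepsilon)$, satisfy Assumption 1 with the same inputs, while their targets are at least $2\gamma\varepsilon$ apart in spectral norm.*

When the majority fails, the sources can still show where target data are needed. Let $S_k$ be spanned by the solutions of $A_kx=\mu A_1x$ with $|\log\mu|\le2\varepsilon$. Let the columns of $B$ and $F$ be bases of $S=\bigcap_kS_k$ and $S^\perp$. With $\widehat\Sigma^{(0)}$ the target sample covariance, define

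$$\check\Omega=A_1B(B^\top A_1B)^{-1}B^\top A_1+F(F^\top\widehat\Sigma^{(0)}F)^{-1}F^\top , \tag{4}$$

where a term with an empty basis is zero.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Suppose that Assumption 1 holds, all contrasts have rank at most $r$, $\theta_0\le\theta<1$, and $\varepsilon\le c\sqrt{1-\theta}$. Then $F$ has at most $2(K-1)r$ columns. If $d_T(F^\top\widehat\Sigma^{(0)}F,F^\top\Sigma^{(0)}F)\le\varepsilon_0\le1$, then*

$$\mathcal L(\check\Omega)\le C\varepsilon/\sqrt{1-\theta}+C\varepsilon_0 .$$

To obtain rates, we use the following conditions. The second is needed only in the sparse case.

**Assumption 2.** *We have $K\le p$. In each population, the whitened observations have sub-Gaussian norm bounded by a constant.*

**Assumption 3.** *Every source precision matrix has at most $s$ nonzero entries per column and eigenvalues in $[M_0^{-1},M_0]$.*

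Assumption 3 covers the parameter space of TN for every $h$, after multiplying $s$ by a constant.

**Corollary 1.** *Under Assumption 2, take one of the following, with constants depending only on those in the assumptions.*

- *Dense case: $n\ge Cp$, the $A_k$ are inverse sample covariances, and $\varepsilon=C_0\sqrt{p/n}$.*
- *Sparse case: Assumption 3 holds, $n\ge Cs^2\log p$, the $A_k$ are the estimates in Section 2.3, and $\varepsilon=C_0s\sqrt{\log p/n}$.*

*If $\theta_0\le\theta<1/2$ and $t$ satisfies (6), then $\mathcal L(\widehat\Omega_t)\le3\varepsilon/(1-2\theta)$ with probability at least $1-p^{-3}$.*

*If $\theta_0\le\theta<1$, the ranks are at most $r$, $\varepsilon\le c\sqrt{1-\theta}$, and $n_0\ge C(Kr+u)$ for some $u>0$, then with probability at least $1-p^{-3}-2e^{-u}$,*

$$\mathcal L(\check\Omega)\le C\varepsilon/\sqrt{1-\theta}+C\sqrt{(Kr+u)/n_0}.$$

For fixed $K$, fixed $\theta<1/2$ and $n_0\le n$, the sparse rate is $s\sqrt{\log p/N}$, whatever the value of $h$. Under the conditions of Cai et al. (2016), this is the optimal spectral rate for $N$ observations from the target itself.

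We turn to optimality in the dense case. Let $\mathbb D(r,\theta)$ contain all positive definite $(\Omega^{(0)},\dots,\Omega^{(K)})$ with contrasts of rank at most $r$ and $\theta_0\le\theta$. For Gaussian data, let $\mathcal R(r,\theta)$ be the infimum of all $\rho$ for which some estimator satisfies $\sup_{\mathbb D(r,\theta)}P(\mathcal L>\rho)\le1/4$.

**Theorem 3.** *Fix $K\ge2$ and $\theta\in[0,1]$. For $1\le r\le p$, $n\ge Cp$ and $0\le n_0\le n$,*

$$\mathcal R(r,\theta)\asymp\begin{cases}\sqrt{p/n}, & \theta<1/2,\\[2pt] \min\{1,\ \sqrt{p/n}+\sqrt{r/n_0}\}, & 1/2\le\theta<1,\\[2pt] \min\{1,\ \sqrt{p/n_0}\}, & \theta=1.\end{cases}$$

*Here $1/0=\infty$, and all constants depend only on $K$ and $\theta$.*

For unrestricted ranks, $r=p$, the transition at $1/2$ is complete. Below it, a source observation is worth a target observation up to a constant. At $1/2$, unlimited source data do not improve the target-only rate.

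The last theorem lets the number of sources grow.

**Theorem 4.** *Fix $\bar\theta<1/2$. For $0\le\theta\le\bar\theta$, $2\le K\le p$, $n\ge Cp$ and $n_0\le n$,*

$$c\Big\{\sqrt{\frac pN}+\frac{\theta}{(\log p)^{3/2}}\sqrt{\frac pn}\Big\}\le\mathcal R(p,\theta)\le C\Big\{\sqrt{\frac pN}+\theta\sqrt{\frac pn}\Big\}, \tag{5}$$

*with constants depending only on $\bar\theta$. The upper bound is attained by $\lim_t\widehat\Omega_t/c_{n,p}$, using the dense inputs of Corollary 1 and the known constant $c_{n,p}$ defined below.*

### 2.3 Implementation issues

One step of (2) costs $O(Kp^3)$ arithmetic operations. For $\varepsilon\le1$, the last term of (3) is at most $\varepsilon$ once

$$t\ge\{D+\varepsilon+\log(2/\varepsilon)\}/(1-2\theta), \tag{6}$$

because $\theta/(1-\theta)\le2\theta\le e^{-(1-2\theta)}$. Since $D$ is on a logarithmic scale, large contrasts add few iterations.

For the sparse inputs, apply CLIME (Cai et al., 2011) to each source. That is, minimize $\|b\|_1$ subject to $\|\widehat\Sigma^{(k)}b-e_j\|_\infty\le\lambda=C\sqrt{\log p/n}$ for each column $j$. Then take a nearest symmetric matrix in the matrix $L_1$ norm, as in Yuan (2010).

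To define $c_{n,p}$, let $W$ be the sample covariance of $n$ standard normal vectors, conditioned on $d_T(W,I)\le\varepsilon$. Let $\beta$ be a uniformly chosen eigenvalue of $W^{-1}$, and put $g(z)=\mathrm E(\omega\beta-z)^{-1}$. The scalar iteration $z\mapsto\overline{z+1/g(z)}$, started at $\mathrm i$, converges to a point $z_*$. We set $c_{n,p}=\operatorname{Re}z_*$.

The model need not hold exactly. If the sources are within Thompson distance $h_0$ of matrices with overlap $\theta$, then Theorem 1 applies with $\varepsilon+h_0$ in place of $\varepsilon$. If $m$ positive definite inputs violate Assumption 1, they may be regarded as the true source matrices, which adds at most $m/K$ to the overlap.

## 3 Examples

These examples are analytic. No simulations were run.

### 3.1 Rank-one designs

Suppose that $\Delta^{(k)}=a_ka_k^\top\ne0$. One source has overlap $1$, and two nonparallel sources have overlap in $[1/2,1)$. In general, $K\theta(I)$ is the top eigenvalue of the matrix of cosines between the $a_k$.

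In both designs of TN, the $a_k$ are independent with exchangeable, sign-symmetric coordinates. Each off-diagonal cosine therefore has second moment $1/p$. Markov's inequality gives

$$P\{\theta(I)>(1+u)/K\}\le K(K-1)/(pu^2)$$

for every $h$. For large $p$, the cases $K=1,2,3$ thus fall on the three sides of our thresholds. This agrees with the pattern reported in TN, although our theorems concern different estimators.

A natural competitor minimizes the sum of the nuclear norms of $A_k-\Omega$. It fails before overlap $1/2$, even without noise. Take $p=2$, $K=9$ and $\Omega^{(0)}=I$, with the following contrasts:

- three copies of $aa^\top/2$ for each of $a=(\sqrt2,\pm1)^\top/\sqrt3$;
- two copies of $-e_2e_2^\top/2$;
- one zero contrast.

Then $\operatorname{av}P_k=(4/9)I$. The derivative of the convex objective at $I$ in the direction $\operatorname{diag}(1,-1/2)$ is $6(-1/2)+2(1/2)+3/2<0$, so the target is not a minimizer. By contrast, the limiting error of the resolvent median is at most $9\sinh\varepsilon$ for any $\varepsilon>0$.

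### 3.2 Portfolio allocation

Suppose that each historical regime adds its own risk factors to the target covariance. The contrasts then have low rank, because $\Delta^{(k)}=-\Omega^{(0)}(\Sigma^{(k)}-\Sigma^{(0)})\Omega^{(k)}$. Theorem 1 permits factors of any strength, provided that their overlap is below $1/2$.

If $\mathcal L(\widehat\Omega)\le\delta<1$, then for every given mean vector $\mu$ the portfolio $\widehat\Omega\mu$ attains at least the fraction $\sqrt{1-\delta^2}$ of the optimal Sharpe ratio. Indeed, this fraction is the cosine between $\nu=(\Sigma^{(0)})^{-1/2}\mu$ and a vector within $\delta|\nu|$ of $\nu$.

## 4 Discussion

Diversity of the sources can replace closeness to the target, and overlap $1/2$ is the exact point at which target data become necessary in the worst case.

Several limits remain. Each source must be estimable on its own. The bounds in (5) differ by a logarithmic factor, and the sparse bound does not improve as $K$ grows. We have not treated matrix $L_1$ loss or support recovery. Finally, contrasts of full rank on disjoint entries have overlap one, so entrywise majority rules remain useful alongside ours.

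## References

G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Anonymous. Transfer learning for precision matrix estimation via nodewise regression. Manuscript.

H. H. Bauschke, S. M. Moffat, and X. Wang. The resolvent average for positive semidefinite matrices. *Linear Algebra and its Applications*, 432, 2010.

J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17, 2008.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

T. T. Cai, W. Liu, and H. H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *The Annals of Statistics*, 44, 2016.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *Conference on Learning Theory*, 2013.

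J. W. Helton, R. Rashidi Far, and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *International Mathematics Research Notices*, 2007.

X. Huang, K. Xu, D. Lee, H. Hassani, H. Bastani, and E. Dobriban. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291, 2023.

S. Li, T. T. Cai, and H. Li. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *Journal of the American Statistical Association*, 118, 2023.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21, 2015.

K. Okamura and Y. Otobe. Characterizations of the maximum likelihood estimator of the Cauchy distribution. *Lobachevskii Journal of Mathematics*, 43, 2022.

N. Shi and R. Al Kontar. Personalized PCA: decoupling shared and unique features. *Journal of Machine Learning Research*, 25, 2024.

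A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 2018.

K. Xu and H. Bastani. Learning across bandits in high dimension via robust statistics. arXiv:2112.14233, 2021.

L. Yang, G. Zhu, and M. Ren. Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557, 2026.

M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research*, 11, 2010.

J. P. P. Zanetti, P. Biller, and J. Meidanis. On the matrix median problem. arXiv:1307.7840, 2013.

T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Information and Inference*, 5, 2016.

B. Zhao, C. Ma, and M. Kolar. Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624, 2024.

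## Appendix: Technical Proofs

We begin with the algebraic form of the overlap.

*Proof of Lemma 1.* If $\Pi$ projects onto $H^{1/2}R$, then $\operatorname{tr}(\Pi P_k^H)\ge\dim(U_k\cap R)$. Averaging gives $\theta(H)\ge\theta_*$.

Conversely, fix $\vartheta>\theta_*$. Let the columns of $V_k$ be a basis of $U_k$, and consider

$$f(H)=\operatorname{av}\log\det(V_k^\top HV_k)-\vartheta\log\det H+\operatorname{tr}H .$$

Take a minimizing sequence, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Pass to a subsequence whose eigenvector matrices converge to some $O$.

Let $I_k$ index the rows of $O^\top V_k$ that are not in the span of earlier rows. The number of elements of $I_k$ above $j$ is $\dim(U_k\cap R_j)$, where $R_j$ is spanned by the last $p-j$ columns of $O$. Thus $\pi_l=\operatorname{av}1\{l\in I_k\}$ satisfies $\sum_{l>j}\pi_l\le\theta_*(p-j)$.

Write $\log^-\lambda=\max(0,-\log\lambda)$. Keep only the term $I_k$ in the Cauchy–Binet expansion of each determinant, and sum by parts. Far enough along the subsequence,

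$$\operatorname{av}\log\det(V_k^\top HV_k)\ge-\sum_l\pi_l\log^-\lambda_l-C\ge-\theta_*\sum_l\log^-\lambda_l-C .$$

Since $\vartheta>\theta_*$, the eigenvalues stay in a compact subset of $(0,\infty)$. Hence $f$ has a minimizer $H$. Its gradient vanishes there, which gives $\operatorname{av}P_k^H=\vartheta I-H\prec\vartheta I$. □

The next two lemmas describe one step of the iteration. Let $\mathbb H$ be the set of complex symmetric $Z$ with $\operatorname{Im}Z\succ0$. For any complex symmetric $Z$, we have $\operatorname{Im}(x^*Zx)=x^*(\operatorname{Im}Z)x$. Given $Z\in\mathbb H$ and $x\in\mathbb C^p$, put

$$G=\operatorname{av}(M_k-Z)^{-1},\qquad\Psi=Z+G^{-1},\qquad y_k=(M_k-Z)^{-1}G^{-1}x,$$

$$\mathcal D=\tanh(\varepsilon)\operatorname{av}y_k^*A_ky_k,\qquad\mathcal E=\operatorname{av}(y_k-x)^*(\operatorname{Im}Z)(y_k-x).$$

**Lemma 2.** *These quantities are well defined, $\Phi(Z)\in\mathbb H$, and*

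$$\operatorname{av}y_k=x,\qquad M_ky_k=\Psi x+Z(y_k-x),\qquad x^*\{\operatorname{Im}\Phi(Z)\}x=\mathcal D+\mathcal E. \tag{7}$$

*Proof.* Since $\operatorname{Im}(M_k-Z)\prec0$, the matrix $M_k-Z$ is invertible and its inverse lies in $\mathbb H$. So $G\in\mathbb H$ is invertible. The first two identities follow from the definitions. Together they give

$$\operatorname{av}y_k^*M_ky_k=x^*\Psi x+\operatorname{av}(y_k-x)^*Z(y_k-x).$$

Taking imaginary parts yields the third, because $\operatorname{Im}\omega=-\tanh\varepsilon$ and $\Phi(Z)=\overline\Psi$. Finally, $\mathcal D>0$ when $x\neq0$. □

Write $\Omega=\Omega^{(0)}$ and $\sigma=\sinh\varepsilon$. We use matrix analogues of the horodiscs in Julia's lemma:

$$\mathbb B_\delta=\{Z\in\mathbb H:\|Z-\Omega-\mathrm i\delta I\|_2\le\delta\}.$$

Expanding the square shows that $Z\in\mathbb H$ lies in $\mathbb B_\delta$ if and only if

$$|(Z-\Omega)y|^2\le2\delta\,y^*(\operatorname{Im}Z)y\quad\text{for all }y\in\mathbb C^p. \tag{8}$$

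In particular, these sets increase with $\delta$.

**Lemma 3.** *Suppose that Assumption 1 holds, $\Omega\preceq I$ and $\theta(I)\le\theta<1$. Then $\Phi$ maps $\mathbb B_\delta$ into $\mathbb B_{\delta'}$, where $\delta'=(\sigma+\theta\delta)/(1-\theta)$.*

*Proof.* Let $Q_k=I-P_k^I$. Then $Q_k\Omega=Q_k\Omega^{(k)}$, so $\|Q_k(\Omega^{(k)})^{1/2}\|_2^2=\|Q_k\Omega Q_k\|_2\le1$. For $A\succ0$ and $\zeta\in\mathbb C$, it follows that

$$|Q_k(\zeta A-\Omega)y|\le\big|(\zeta\widetilde A-I)(\Omega^{(k)})^{1/2}y\big|,\qquad\widetilde A=(\Omega^{(k)})^{-1/2}A(\Omega^{(k)})^{-1/2}. \tag{9}$$

For $b\in[e^{-\varepsilon},e^\varepsilon]$,

$$|\omega b-1|^2=b\,(b+b^{-1}-2/\cosh\varepsilon)\le2\sigma b\tanh\varepsilon .$$

Apply (9) with $\zeta=\omega$ and $A=A_k$. The vectors $v_k=(M_k-\Omega)y_k$ then satisfy $\operatorname{av}|Q_kv_k|^2\le2\sigma\mathcal D$.

Put $v=(\Psi-\Omega)x$ and $w_k=(Z-\Omega)(y_k-x)$. By (7) and (8),

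$$v_k=v+w_k,\qquad\operatorname{av}w_k=0,\qquad\operatorname{av}|w_k|^2\le2\delta\mathcal E .$$

Assume $v\ne0$, and let $\alpha=\operatorname{av}|Q_kv|^2/|v|^2\ge1-\theta$. Then

$$\alpha|v|^2=\operatorname{av}(Q_kv)^*Q_kv_k-\operatorname{av}(Q_kv-\alpha v)^*w_k,$$

and $\operatorname{av}|Q_kv-\alpha v|^2=\alpha(1-\alpha)|v|^2$. Two applications of the Cauchy–Schwarz inequality give

$$\alpha|v|^2\le\Big\{\sqrt{2\sigma\mathcal D}+\sqrt{2(1-\alpha)\delta\mathcal E}\Big\}^2\le2\{\sigma+(1-\alpha)\delta\}(\mathcal D+\mathcal E).$$

Hence $|(\Psi-\Omega)x|^2\le2\delta'x^*\{\operatorname{Im}\Phi(Z)\}x$ for all $x$. Conjugation turns this into (8) for $\Phi(Z)$. □

*Proof of Theorem 1.* The iteration commutes with $A\mapsto H^{1/2}AH^{1/2}$, and this map preserves $d_T$. We may therefore take $H=I$, so that $\Omega\preceq I$.

Apply (9) with $\zeta=\mathrm i$ and $A=A_1$. Since $b^2+1\le2b\cosh(D+\varepsilon)$ when $|\log b|\le D+\varepsilon$,

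$$(1-\theta)|(Z_0-\Omega)y|^2\le\operatorname{av}|Q_k(Z_0-\Omega)y|^2\le2\cosh(D+\varepsilon)\,y^*A_1y .$$

Thus $Z_0\in\mathbb B_{\delta_0}$ with $\delta_0=2\cosh(D+\varepsilon)$. Lemma 3 gives $Z_t\in\mathbb B_{\delta_t}$, where

$$\delta_t\le\frac{\sigma}{1-2\theta}+\Big(\frac\theta{1-\theta}\Big)^t\delta_0 .$$

Finally, $\|\operatorname{Re}Z_t-\Omega\|_2\le\|Z_t-\Omega-\mathrm i\delta_tI\|_2\le\delta_t$. □

*Proof of Proposition 1.* Choose $0<\vartheta<\theta$ with $1/(1-2\vartheta)>\gamma$, and $K$ with $\vartheta+K^{-1}+K^{-1/2}<\theta$. Define $\delta_m=1$ and $(1-\vartheta)\delta_j=1+\vartheta\delta_{j+1}$, with $m$ large enough that $\delta_0>\gamma$.

Index the coordinates by the ball of radius $m$ in the $K$-regular tree, with edges properly colored by $1,\dots,K$. Let $\Lambda$ be diagonal, with entry $(-1)^j\delta_j$ at depth $j$. Let $\Pi_k$ project onto the span of the vectors $\sqrt\vartheta\,e_u-\sqrt{1-\vartheta}\,e_v$, over edges of color $k$ with parent $u$ and child $v$.

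The diagonal of $\operatorname{av}\Pi_k$ is at most $\vartheta+1/K$. Its off-diagonal part has norm at most $K^{-1/2}$, since the adjacency matrix has norm at most $2\sqrt K$. Hence $\|\operatorname{av}\Pi_k\|_2<\theta$.

Write $\Lambda$ in blocks along the range and kernel of $\Pi_k$. The kernel is spanned by the uncovered leaves and the vectors $\sqrt{1-\vartheta}\,e_u+\sqrt\vartheta\,e_v$. These have disjoint supports, so the recursion gives $\|\Lambda_{22}\|_2=1$. Set

$$L_k^\pm=\begin{pmatrix}\kappa I\mp\Lambda_{11}&\mp\Lambda_{12}\\ \mp\Lambda_{21}&\Lambda_{21}(\kappa I\mp\Lambda_{11})^{-1}\Lambda_{12}\end{pmatrix}.$$

As $\kappa\to\infty$, the range of $L_k^\pm$ converges to that of $\Pi_k$, and $\|\pm\Lambda+L_k^\pm-\kappa\Pi_k\|_2\to1$. Fix $\kappa$ so that both overlaps are below $\theta$ and these norms are below $\delta_0/\gamma$.

With $\tau=\gamma\varepsilon/\delta_0$, take targets $I\pm\tau\Lambda$, contrasts $\tau L_k^\pm$, and inputs $I+\tau\kappa\Pi_k$. Assumption 1 holds for small $\varepsilon$, and the targets differ by at least $2\tau\delta_0=2\gamma\varepsilon$. □

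*Proof of Theorem 2.* The estimator (4) is equivariant under changes of coordinates and does not depend on the bases. So take $\Omega^{(0)}=I$, with $B$ and $F$ orthonormal, and let $Q_k=I-P_k$.

The pair $(\Omega^{(k)},\Omega^{(1)})$ has generalized eigenvalue one with multiplicity at least $p-2r$. By the min-max principle, passing to $(A_k,A_1)$ changes each ordered eigenvalue by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Hence $S_k$ has codimension at most $2r$, and $S$ has codimension at most $2(K-1)r$.

Let $x\in S$ be a unit vector, and put $\tau^2=x^\top A_1x$. Expanding $x$ in generalized eigenvectors gives

$$x^\top A_kx\le e^{2\varepsilon}\tau^2,\qquad|A_k^{-1/2}(A_k-A_1)x|\le C\varepsilon\tau .$$

Also $\|Q_kA_k^{1/2}\|_2^2\le e^\varepsilon$, and (9) with $\zeta=1$ gives $|Q_k(A_k-I)x|\le C\varepsilon\tau$. Therefore $|Q_k(A_1-I)x|\le C\varepsilon\tau$ for every $k$. Averaging the squares yields

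$$|(A_1-I)x|\le\varepsilon'\tau,\qquad\varepsilon'=C\varepsilon/\sqrt{1-\theta}\le1/4 .$$

Then $\tau^2\le1+\tau/4$, so $\tau\le2$ and $\|A_1B-B\|_2\le2\varepsilon'$. The first term of (4) is thus within $C\varepsilon'$ of $BB^\top$. The second is within $e^{\varepsilon_0}-1$ of $FF^\top$. Since $BB^\top+FF^\top=I$, the claim follows. □

*Proof of Corollary 1.* The sample covariance of $n$ isotropic sub-Gaussian vectors in $\mathbb R^m$ satisfies

$$\|\widehat\Sigma-I\|_2\le C\sqrt{(m+u)/n} \tag{10}$$

with probability at least $1-2e^{-u}$, provided $n\ge m+u$ (Vershynin, 2018, Theorem 4.6.1). This gives Assumption 1 in the dense case. Since $F$ is independent of the target sample, it also bounds $\varepsilon_0$.

In the sparse case, Bernstein's inequality bounds all entries of $\widehat\Sigma^{(k)}-\Sigma^{(k)}$ and $\widehat\Sigma^{(k)}\Omega^{(k)}-I$ by $\lambda$, for all sources, with probability at least $1-p^{-3}$. The error $v$ in a CLIME column then satisfies $\|v\|_1\le2\sqrt s\,|v|$ and $\|\widehat\Sigma^{(k)}v\|_\infty\le2\lambda$. Therefore

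$$\|v\|_1^2/(4sM_0)\le v^\top\Sigma^{(k)}v\le2\lambda\|v\|_1+\lambda\|v\|_1^2 .$$

This gives $\|v\|_1\le16M_0s\lambda$ when $8M_0s\lambda\le1$. Symmetrization at most doubles the matrix $L_1$ error, which then dominates the spectral error. Assumption 1 follows, and Theorems 1 and 2 finish the proof. □

The lower bounds use a standard testing fact (Tsybakov, 2009, Chapter 2). There is a set $\mathcal X_m$, consisting of zero and unit vectors in $\mathbb R^m$, with at least $\max(2,e^{cm})$ elements and with $\|\xi\xi^\top-\xi'\xi'^\top\|_2\ge1/2$ for distinct elements. Suppose that laws indexed by $\mathcal X_m$ have pairwise Kullback–Leibler divergence at most $c'm$, for a small absolute $c'$. Then every test errs with probability at least $1/3$ under one of them. For large $m$, zero may be dropped.

All matrices in our lower bounds have eigenvalues in $[1/2,2]$. So $\mathcal L$ is equivalent to the spectral error, and the divergence per observation is at most $C\|\Omega-\Omega'\|_F^2$.

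*Proof of Theorem 3.* The upper bounds follow from Corollary 1, from the inverse target sample covariance, and from $\mathcal L(0)=1$. Three families give the lower bounds.

(a) Let all populations have precision matrix $I+b\xi\xi^\top$, with $\xi\in\mathcal X_p$ and $b=c\sqrt{p/N}$. The overlap is zero, so $\mathcal R\ge c\sqrt{p/N}$ in every case.

(b) Let $m=\min(r,\lfloor p/2\rfloor)$, $a_k=(\cos(\pi k/K),\sin(\pi k/K))^\top$ and $E_k=a_ka_k^\top$. Then $\operatorname{av}E_k=I_2/2$. On $\mathbb R^2\otimes\mathbb R^m$, padded with an identity block, take

$$\Omega^{(k)}=I+bE_k\otimes I_m,\qquad\Omega^{(0)}=I+bI_2\otimes\xi\xi^\top,\qquad\xi\in\mathcal X_m .$$

The projection onto the range of $\Delta^{(k)}$ is

$$E_k\otimes(I_m-\xi\xi^\top)+(I_2-E_k)\otimes\xi\xi^\top .$$

It has rank $m$, commutes with $\Omega^{(0)}$, and averages to $I_{2m}/2$. Hence $\theta_0=1/2$. The sources do not depend on $\xi$, so $b=c\min(1,\sqrt{m/n_0})$ gives $\mathcal R\ge cb$ for $\theta\ge1/2$.

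(c) For $\theta=1$, take all sources equal to $I$ and the target $I+b\xi\xi^\top$, with $\xi\in\mathcal X_p$ and $b=c\min(1,\sqrt{p/n_0})$. □

For Theorem 4 we first show that the iteration contracts. Related fixed-point arguments appear in Helton et al. (2007).

**Lemma 4.** *Suppose that Assumption 1 holds, $\Omega=I$, $\theta_0\le\bar\theta<1/2$, and $\varepsilon$ is small in terms of $\bar\theta$. Put $\delta=2\sigma/(1-2\bar\theta)$. Then $Z_t$ converges geometrically to a fixed point $Z_\infty\in\mathbb B_\delta$ with $\operatorname{Im}Z_\infty\succeq(\varepsilon/8)I$. For every $Z\in\mathbb B_\delta$ with $\operatorname{Im}Z\succeq(\varepsilon/8)I$,*

$$\|Z_\infty-Z\|_2\le C\|\Phi(Z)-Z\|_2 .$$

*Proof.* By Lemma 3, the set $\mathbb B_\delta$ is invariant and $Z_t$ eventually enters it. Take $Z\in\mathbb B_\delta$, with the notation of that proof. Then $\mathcal D+\mathcal E\le2\delta|x|^2$, and

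$$\operatorname{av}|v_k|^2=|v|^2+\operatorname{av}|w_k|^2\le8\delta^2|x|^2 .$$

Every $b>0$ satisfies $1\le2b+4|\omega b-1|^2$. Applying this to the spectrum of $A_k$ gives

$$|x|^2\le\operatorname{av}|y_k|^2\le2\mathcal D/\tanh\varepsilon+32\delta^2|x|^2 .$$

So $\mathcal D\ge(\varepsilon/8)|x|^2$. It follows that $(\varepsilon/8)I\preceq\operatorname{Im}\Phi(Z)\preceq2\delta I$ and $\mathcal E\le(1-c)(\mathcal D+\mathcal E)$.

Let primes denote the same quantities for $Z'\in\mathbb B_\delta$ and a vector $x'$. The resolvent identity and symmetry give

$$x'^\top(\Psi-\Psi')x=-\operatorname{av}(y_k'-x')^\top(Z-Z')(y_k-x).$$

Define $\rho(Z,Z')=\|(\operatorname{Im}Z')^{-1/2}(Z-Z')(\operatorname{Im}Z)^{-1/2}\|_2$. The right side above has modulus at most $\rho(Z,Z')\sqrt{\mathcal E\mathcal E'}$. Hence

$$\rho(\Phi(Z),\Phi(Z'))\le(1-c)\rho(Z,Z').$$

When both imaginary parts lie between $(\varepsilon/8)I$ and $2\delta I$, we have $\rho(Z,Z')\asymp\|Z-Z'\|_2/\varepsilon$. All orbits therefore converge geometrically to one fixed point. Summing the increments of the orbit of $Z$ proves the last claim. □

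*Proof of the upper bound in Theorem 4.* Take $\Omega^{(0)}=I$. Write

$$A_k=(\Omega^{(k)})^{1/2}W_k^{-1}(\Omega^{(k)})^{1/2},\qquad W_k=X_k^\top X_k/n,$$

where $X_k$ is standard Gaussian. For large $C_0$, each event $d_T(W_k,I)\le\varepsilon$ has probability at least $1-e^{-3p}$. Condition on all these events. The $W_k$ remain independent and orthogonally invariant.

The proofs of Lemmas 2–4 apply to the scalar iteration of Section 2.3, with overlap zero and expectation in place of the average. Thus $z_*$ exists, $z_*I\in\mathbb B_\delta$, $\operatorname{Im}z_*\ge\varepsilon/8$ and $|c_{n,p}-1|\le\delta$.

Put $g=g(z_*)$, $R_k=(M_k-z_*I)^{-1}$ and $G=\operatorname{av}R_k$. Both $\|G^{-1}\|_2=\|\Psi-z_*I\|_2$ and $1/|g|=2\operatorname{Im}z_*$ are at most $4\delta$. Lemma 4 gives

$$\|Z_\infty-z_*I\|_2\le C\|G^{-1}-g^{-1}I\|_2\le C\varepsilon^2\|G-gI\|_2 . \tag{11}$$

For $b>0$, we have $|\omega b-z_*|\ge b\tanh\varepsilon+\operatorname{Im}z_*$. Consequently,

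$$\|R_k\|_2+\|(\Omega^{(k)})^{1/2}R_k\|_2\le C/\varepsilon. \tag{12}$$

*Bias.* The matrix $\mathrm ER_k$ commutes with every orthogonal map that fixes $U_k$ pointwise. So, for a scalar $g_k$ with $|g_k|\le C/\varepsilon$,

$$\mathrm ER_k-gI=(g_k-g)(I-P_k)+P_k(\mathrm ER_k-gI)P_k .$$

Let $r_k=\dim U_k$. The matrices $R_k$ and $(\omega W_k^{-1}-z_*I)^{-1}$ differ by rank at most $2r_k$, so $|\operatorname{tr}\mathrm ER_k-pg|\le Cr_k/\varepsilon$. Taking traces in the display gives $|g_k-g|\le Cr_k/(p\varepsilon)$.

Now $\operatorname{av}r_k\le\theta p$. By Cauchy–Schwarz, $\|\operatorname{av}P_kY_kP_k\|_2\le\theta\max_k\|Y_k\|_2$ for any matrices $Y_k$. Therefore $\|\mathrm EG-gI\|_2\le C\theta/\varepsilon$.

*Fluctuation.* For $X_k$ and $X_k'$ in the conditioning set, the resolvent identity and (12) give

$$\|R_k-R_k'\|_2\le C\varepsilon^{-2}\|W_k^{-1}-W_k'^{-1}\|_2\le C\varepsilon^{-2}n^{-1/2}\|X_k-X_k'\|_F .$$

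Fix real unit vectors $u,u'$. Extend the real and imaginary parts of $u^\top R_ku'$ to Lipschitz functions of all $X_k$. By Gaussian concentration, they are sub-Gaussian about their means, with norm at most $C\varepsilon^{-2}n^{-1/2}$. Conditioning on an event of probability at least $1/2$ changes only the constant.

Independence and a union bound over $1/4$-nets of size $9^p$ give, with probability at least $1-e^{-p}$,

$$\|G-\mathrm EG\|_2\le C\varepsilon^{-2}\sqrt{p/(Kn)} .$$

Substitute both bounds into (11), take real parts, and divide by $c_{n,p}$. □

The lower bound hides the target at the far end of a chain of weakly coupled blocks. It is similar in spirit to the moment-matching bound of Verzelen and Gassiat (2018), but its proof uses decay of correlations. A *frame* is a $d\times q$ matrix with orthonormal columns.

**Lemma 5.** *Let $d\ge8$ and $q<d$. Let $C_0\in\mathbb R^{q\times d}$ and $C_1,\dots,C_{J-1}\in\mathbb R^{d\times d}$ have spectral norm at most $d/32$. Give frames $V_1,\dots,V_J$ the density, relative to the uniform law, proportional to*

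$$\exp\Big\{\operatorname{tr}(C_0V_1)+\sum_{j=1}^{J-1}\operatorname{tr}(V_j^\top C_jV_{j+1})+\psi(V_J)\Big\}.$$

*If $f$ is $1$-Lipschitz in Frobenius norm, then changing the continuous function $\psi$ changes $\mathrm Ef(V_1)$ by at most $2^{2-J}\sqrt q$.*

*Proof.* Represent each frame by the first $q$ columns of an element of $SO(d)$. In the Frobenius metric, products of these groups have Ricci curvature $(d-2)/4$. We use the Bakry–Émery criterion: if the Ricci curvature minus the Hessian of the log density is at least $\kappa>0$, then every $1$-Lipschitz function has variance at most $1/\kappa$. See Anderson et al. (2010, Section 4.4 and Appendix F) for both facts.

Consider the law of $(V_1,\dots,V_j)$ given $V_{j+1}=V$. Its formula defines it for every $V$ with $\|V\|_2\le1$. Along a geodesic whose $l$th component has speed $\nu_l$, the first derivative of $V_l$ has Frobenius norm at most $\nu_l$. The second derivative has nuclear norm at most $\nu_l^2$.

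With $\nu_0=\nu_{j+1}=0$, the second derivative of the log density is therefore at most

$$\frac d{32}\sum_{l=0}^j(\nu_l+\nu_{l+1})^2\le\frac d8\sum_{l=1}^j\nu_l^2 .$$

We may take $\kappa=d/16$. The derivative of $\mathrm E\{f(V_j)\mid V_{j+1}=V\}$ in a direction $Y$ is the covariance of $f(V_j)$ and $\operatorname{tr}(V_j^\top C_jY)$. Its modulus is at most $(16/d)(d/32)\|Y\|_F=\|Y\|_F/2$.

By the Markov property, $\mathrm E\{f(V_1)\mid V_J\}$ is thus $2^{1-J}$-Lipschitz. It does not depend on $\psi$, and the set of frames has diameter at most $2\sqrt q$. □

*Proof of the lower bound in Theorem 4.* Family (a) gives $c\sqrt{p/N}$. This settles the case $\theta\le C'K^{-1/2}$ for any fixed $C'$. Assume the contrary with $C'$ large, so that $K$ and $p$ are large. For small constants $c_1,c_2$, set

$$J=2\lceil3\log_2p\rceil,\quad d=\Big\lfloor\frac p{J+1}\Big\rfloor,\quad q=\lfloor c_1\theta d\rfloor,\quad a^2=\frac{c_1\theta}J,\quad\lambda=c_2\sqrt{\frac dn}.$$

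Since $\theta\ge p^{-1/2}$, the integer $q$ is also large.

*Construction.* Use one block of $q$ coordinates, numbered $0$, and $J$ blocks of $d$ coordinates. Pad with an identity block. For a unit vector $\xi\in\mathcal X_q$, put $\Xi=I_q-2\xi\xi^\top$.

Let $T$ be the symmetric matrix with $q\times q$ blocks indexed by $0,\dots,J$, whose nonzero blocks on or above the diagonal are

$$T_{01}=aI,\qquad T_{j,j+1}=I\quad(1\le j<J),\qquad T_{JJ}=\Xi .$$

Draw independent uniform frames $V_{k,j}$, and put $\mathcal V_k=\operatorname{diag}(I_q,V_{k,1},\dots,V_{k,J})$. Define

$$\Omega^{(k)}=I+\lambda\mathcal V_kT\mathcal V_k^\top,\qquad\Omega^{(0)}=I+\lambda a^2\operatorname{diag}(\Xi,0).$$

Since $\|T\|_2\le3$, all eigenvalues lie in $[1/2,2]$.

*The overlap is at most $\theta$.* Let $T'$ be $T$ without block row and column $0$. Define a block column $z$ by $z_{2j}=(-1)^{j-1}I$ and $z_{2j-1}=(-1)^j\Xi$. Then $T'z=(I,0,\dots,0)^\top$ and $z^\top z=JI$. Hence

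$$T-a^2\operatorname{diag}(\Xi,0)=\begin{pmatrix}az^\top\\ I\end{pmatrix}T'\begin{pmatrix}az&I\end{pmatrix}.$$

Whitening acts only on block $0$. The whitened range of $\Delta^{(k)}$ therefore lies in the column space of

$$Y_k=\begin{pmatrix}a(I+\lambda a^2\Xi)^{-1/2}z^\top\\ \operatorname{diag}(V_{k,1},\dots,V_{k,J})\end{pmatrix}.$$

Since $Y_k^\top Y_k\succeq I$,

$$P_k\preceq Y_kY_k^\top\preceq2\operatorname{diag}\big(2a^2JI_q,\ V_{k,1}V_{k,1}^\top,\dots,V_{k,J}V_{k,J}^\top\big).$$

Generate each frame by orthonormalizing a standard Gaussian $d\times q$ matrix $\Gamma_{k,j}$. The usual singular value bounds give, except with probability $CKJe^{-cd}$,

$$V_{k,j}V_{k,j}^\top\preceq\frac4d\,\Gamma_{k,j}\Gamma_{k,j}^\top,\qquad\|(\Gamma_{1,j},\dots,\Gamma_{K,j})\|_2\le2\sqrt d+\sqrt{Kq}$$

for all $k$ and $j$. On this event, $\theta_0\le C(a^2J+1/K+q/d)\le\theta$ for every $\xi$.

*The sources reveal almost nothing about $\xi$.* Split the data matrix of one source into column blocks $X_0,\dots,X_J$, and put $C_j=-\lambda X_j^\top X_{j+1}$. By (10), for every $\xi$, with probability at least $1-2Je^{-d}$,

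$$\max_j\|C_j\|_2\le\lambda(6n\lambda+C\sqrt{nd})\le d/32. \tag{13}$$

The determinant of $\Omega^{(k)}$ depends on neither the frames nor $\xi$. After the frames are integrated out, the likelihood is therefore a factor free of $\xi$ times $\mathcal Z_a(\xi)$, where

$$\mathcal Z_u(\xi)=\mathrm E_V\exp\Big\{u\operatorname{tr}(C_0V_1)+\sum_{j=1}^{J-1}\operatorname{tr}(V_j^\top C_jV_{j+1})-\frac\lambda2\operatorname{tr}(\Xi V_J^\top X_J^\top X_JV_J)\Big\}.$$

Multiplying all frames on the right by one orthogonal matrix shows that $\mathcal Z_0(\xi)$ does not depend on $\xi$. The derivative $\partial_u\log\mathcal Z_u(\xi)$ is the tilted mean of $\operatorname{tr}(C_0V_1)$. On (13), this function of $V_1$ is $d\sqrt q$-Lipschitz. Applying Lemma 5 and integrating over $u\in[0,a]$ gives

$$|\log\mathcal Z_a(\xi)-\log\mathcal Z_a(\xi')|\le4dq\,2^{-J}\le4p^{-4}.$$

The joint laws of the $K$ sources under $\xi$ and $\xi'$ are thus within total variation distance $K(4p^{-4}+2Je^{-d})=o(1)$.

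*Conclusion.* Up to $o(1)$ in probability, we may replace the source data by data whose law does not depend on $\xi$. Distinct targets are at least $b=\lambda a^2$ apart in spectral norm. The divergence between their samples is at most

$$Cn_0b^2\le Cc_1^2c_2^2\theta^2d/J^2\le c'q .$$

By the testing fact, any estimator has $\mathcal L\ge cb$ with probability at least $1/3-o(1)$ for some $\xi$, averaged over the frames. Discarding the frames for which $\theta_0>\theta$ costs another $o(1)$. Hence

$$\mathcal R(p,\theta)\ge cb\asymp\frac{\theta}{(\log p)^{3/2}}\sqrt{\frac pn}. \qquad\square$$
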